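# On the Size of Conic Representations of Conically Ordered Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large an exact semidefinite or symmetric cone reformulation of a conically ordered convex quadratic constraint must be when auxiliary variables are allowed. The constraint is $\sum_{j=1}^k (x^TQ_jx)h_j\preceq_{\mathcal K}u$, where $Q_j\succeq0$, $h_j\in\mathcal K$, and both $x\in\mathbb R^n$ and $u\in\mathbb R^d$ are variables. It is known to inherit its barrier parameter from $\mathcal K$. We prove that its reformulations can be much larger.

Let $\mathcal K$ be symmetric, and let the $h_j$ span a space of dimension $\min\{k,d\}$. For almost all $Q_j$, the least order of a linear matrix inequality representing the constraint is, up to absolute constant factors, the least order for $\mathcal K$ plus $\sqrt{n\min\{k,d,n\}}$. If also $\min\{k,n\}\le d$, the least rank of a representing symmetric cone is of order $\operatorname{rank}\mathcal K+\min\{k,n\}$. Here second order cones of any dimension are allowed. In particular, a set in $\mathbb R^{2n}$ with barrier parameter $2$ can require rank at least $n/14$.

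For a fixed semidefinite representable cone $\mathcal K$, the worst-case rank is bounded if $\mathcal K$ is polyhedral, and is of order $\sqrt n$ otherwise. We also give an explicit $l\times l$ constraint with $0/1$ data, in $n=2^{l-1}$ variables $x_j$, that requires rank exponential in $l$.

**Keywords:** conic ordering, convex quadratic constraints, extended formulations, symmetric cones, barrier parameter.

# 1 The representation problem

Fix a closed, pointed and solid convex cone $\mathcal K\subseteq\mathbb R^d$, vectors $h_1,\dots,h_k\in\mathcal K$, and matrices $Q_1,\dots,Q_k$ in the positive semidefinite cone $\mathcal S^n_+$. Our object of study is

$$\mathcal E:=\{(x,u)\in\mathbb R^n\times\mathbb R^d\mid u-\Phi(x)\in\mathcal K\},\qquad \Phi(x):=\sum_{j=1}^k(x^TQ_jx)h_j. \tag{1}$$

This set is the quadratic case of the conically ordered convex programs (COCP) of Zhang [20]. If $f_j(x)=x^TQ_jx+g_j(x)$ with $g_j$ affine, then the COCP constraint $h_0-\sum_jf_j(x)h_j\in\mathcal K$ defines an affine preimage of $\mathcal E$. Conversely, expanding $u$ in a basis contained in $\mathcal K$ makes $\mathcal E$ the feasible region of a COCP with $n+d$ variables and $k+d$ functions.

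Theorem 2.1 of [20] provides a barrier for $\mathcal E$ whose parameter does not depend on $n$ or $k$. In fact, if $F$ is a $\nu$-self-concordant barrier for $\mathcal K$, then $F(u-\Phi(x))$ is one for $\mathcal E$; see also Chapter 5 of [15]. To check this, restrict $p=u-\Phi(x)$ to a line, and let $\alpha$ and $\beta$ be the local norms of $p'$ and $p''$. Since $-p''\in\mathcal K$, the recession inequality of [15] gives $\nabla F[p'']\ge\beta$. Hence $g=F(p)$ satisfies

$$g''\ge\alpha^2+\beta,\qquad |g'|\le\sqrt\nu\,\alpha,\qquad |g'''|\le2\alpha^3+3\alpha\beta\le2(\alpha^2+\beta)^{3/2}.$$

For $\mathcal K=\mathcal S^l_+$, Zhang compares this barrier, of parameter $l$, with the linear matrix inequality (LMI) obtained from Schur complements, which has order $(kn+1)l$. The comparison concerns one particular reformulation. We shall determine how much of the loss remains when the best reformulation is used.

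**Definition 1.1** *A* lift *of a set $\mathcal F$ over a cone $\mathcal C$ is a representation*

$$\mathcal F=\{\pi(w)\mid \mathcal L(w)\in\mathcal C\},$$

*where $w$ ranges over a finite-dimensional space and $\pi,\mathcal L$ are affine. We write $\operatorname{sdp}(\mathcal F)$ for the least $N$ such that $\mathcal F$ has a lift over $\mathcal S^N_+$, and $\operatorname{sym}(\mathcal F)$ for the least rank of a symmetric cone over which it has a lift. The value is $\infty$ if there is no such lift.*

Clearly $\operatorname{sym}\le\operatorname{sdp}$, and neither increases under affine preimages. The rank of a symmetric cone is the optimal parameter of its barriers [11]. Thus $\operatorname{sym}(\mathcal F)$ is the best parameter that reformulation can supply to the standard complexity bounds for symmetric cone programming. Our results concern this parameter and exact lifts. They are not lower bounds on the iterations of a particular algorithm.

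A lift cannot shorten the longest chain of faces [5]. Consequently $\operatorname{sym}(\mathcal K)=\operatorname{rank}\mathcal K$ when $\mathcal K$ is symmetric.

We denote the second order cone in $\mathbb R^q$ by $\mathbb L^q$, with $\mathbb L^1=\mathbb R_+$. For $q\ge 3$ its rank is $2$, whatever its dimension. This is the main difficulty in bounding $\operatorname{sym}$ from below.

**Lemma 1.2** *A set with a lift over a symmetric cone of rank $R$ has a lift over a cone*

$$\mathcal C=\mathcal S^N_+\times\mathbb L^{q_1}\times\cdots\times\mathbb L^{q_r} \tag{2}$$

*with $N/9+2r\le R$. Moreover, an irreducible symmetric cone $\mathcal K$ of dimension $d$ satisfies $\operatorname{sdp}(\mathcal K)^2\le27d$.*

**Proof.** We use the classification in [3]. The real, complex and quaternionic semidefinite cones of rank $s$ are linear sections of real semidefinite cones of orders $s$, $2s$ and $4s$. Their dimensions are at least $s^2/2$, $s^2$ and $s^2$. The exceptional cone has rank $3$ and dimension $27$. It is a section of $\mathcal S_+^{27}$, since an element lies in it exactly when its Jordan multiplication operator is positive semidefinite. Placing these factors on the diagonal of one matrix proves the first claim, and also the second for these factors.

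For $\mathbb L^d$ we use a familiar folding. Arrange $d-1$ coordinates, padded with zeros, in a square matrix $X$ of order $\lceil\sqrt{d-1}\,\rceil$. Then $t\ge\|X\|_F$ if and only if some $Z$ satisfies

$$\begin{bmatrix}Z&X\\X^T&tI\end{bmatrix}\succeq0,\qquad\operatorname{tr}Z=t.$$

Hence $\operatorname{sdp}(\mathbb L^d)\le4\sqrt d$. **Q.E.D.**

The closest earlier result that we know is Kummer's [13]: an LMI for the unit ball of $\mathbb R^n$ *without* auxiliary variables has order at least $n/2$. The folding above shows that this does not extend to lifts. General lower bounds for lifts come from dimension and faces [9], algebraic degree [6], and counting coefficients [10]; see the survey [5].

A direct count compares the $O(N^4)$ coefficients of a lift with the roughly $kn^2$ coefficients of $\Phi$. For $k\le\min\{d,n\}$ this can give only the order $k^{1/4}\sqrt n$, whereas we shall find the true order to be $\sqrt{kn}$. Such a count also fails when second order cones of unrestricted dimension are present. The obstructions of Fawzi [4] and Averkov [1] concern the size of individual blocks. They do not apply when $\mathcal K$ is a second order cone, since $\mathcal E$ is then second order cone representable.

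Section 2 reduces the problem for each individual $\Phi$ to a factorization problem. Section 3 constructs factorizations, and Sections 4 and 5 prove the lower bounds.

# 2 The curvature factorization

For $y\in\mathbb R^d$ put

$$Q(y):=\sum_{j=1}^k\langle y,h_j\rangle Q_j,$$

so that $\langle y,\Phi(x)\rangle=x^TQ(y)x$. If $y$ lies in the dual cone $\mathcal K^*$, then $Q(y)\succeq0$.

**Definition 2.1** *A* factorization of type $(\sigma,\rho,r)$ *of $\Phi$ consists of a linear map $M:\mathbb R^n\to\mathbb R^{\sigma\times\rho}$ and matrices $P_1,\dots,P_r\in\mathcal S^n_+$ with the following property. For every $y\in\mathcal K^*$ there are $B\in\mathcal S^\sigma_+$ and $\beta\in\mathbb R^r_+$ such that*

$$\xi^TQ(y)\xi=\operatorname{tr}\big(M(\xi)^TBM(\xi)\big)+\sum_{i=1}^r\beta_i\,\xi^TP_i\xi\qquad\text{for all }\xi\in\mathbb R^n. \tag{3}$$

The integers $\sigma,\rho,r$ may be zero. No regularity is required of $B$ and $\beta$ as functions of $y$. What matters is that $M$ and the $P_i$ do not depend on $y$.

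The next lemma is the duality step in the factorization theorem of Gouveia, Parrilo and Thomas [9].

**Lemma 2.2** *Suppose that $\mathcal F$ has a lift over a cone of the form (2). Without increasing $N$ or $r$, the lift can be chosen with the following property. For every affine function $\ell$ whose minimum on $\mathcal F$ is $0$, there is $b\in\mathcal C$ with*

$$\ell(\pi(w))=\langle b,\mathcal L(w)\rangle\qquad\text{for all }w.$$

**Proof.** Replace $\mathcal C$ by its smallest face containing all feasible values $\mathcal L(w)$, and restrict $w$ to the affine subspace mapped into the span of that face. The face is isomorphic to a cone of the form (2), with no larger $N$ or $r$. The new lift is strictly feasible, and its cone is self-dual. The claim is now the conic duality theorem for minimizing $\ell(\pi(w))$. **Q.E.D.**

Our lower bounds use only a small piece of $\mathcal E$. Let us call $\mathcal F$ a *portion* of $\mathcal E$ if, for some open ball $O\subseteq\mathbb R^n$,

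$$\{(x,\Phi(x))\mid x\in O\}\subseteq\mathcal F\subseteq\mathcal E.$$

For example, take $e\in\operatorname{int}\mathcal K^*$ with $Q(e)\succ0$. Adding the inequality $\langle e,u\rangle\le1$ to (1) gives a compact portion with a barrier of parameter $\nu+1$. So the lower bounds will not depend on $\mathcal E$ being unbounded.

In the proof below we expand a smooth semialgebraic selection of a lift. This idea is due to Scheiderer [17, 18]. The facts that we use about semialgebraic selection, smoothness and dimension are in [19].

**Theorem 2.3** *If a portion $\mathcal F$ of $\mathcal E$ has a lift over the cone (2), then $\Phi$ has a factorization of type $(\sigma,\rho,r)$ with $\sigma+\rho\le N$.*

**Proof.** Choose the lift as in Lemma 2.2. If this removes second order factors, we pad the final factorization with zero matrices $P_i$.

There is a semialgebraic map $x\mapsto w(x)$ on $O$ with $\pi(w(x))=(x,\Phi(x))$ and

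$$\mathcal L(w(x))=(A(x),a_1(x),\dots,a_r(x))\in\mathcal C.$$

On a smaller open ball, this map is twice continuously differentiable and $A(x)$ has constant rank $\rho$. We may also assume that, throughout this ball, each $a_i(x)$ is always zero, always interior, or always a nonzero boundary point of its cone. Fix a point $z$ of the ball.

For $y\in\mathcal K^*$, consider the affine function

$$\ell(x,u)=\langle y,u\rangle-2z^TQ(y)x+z^TQ(y)z.$$

On $\mathcal E$ it is at least $(x-z)^TQ(y)(x-z)$, with equality when $u=\Phi(x)$. Its minimum on $\mathcal F$ is therefore $0$. Lemma 2.2 gives $(\widetilde B,b_1,\dots,b_r)\in\mathcal C$ such that

$$(x-z)^TQ(y)(x-z)=\langle\widetilde B,A(x)\rangle+\sum_{i=1}^r\langle b_i,a_i(x)\rangle. \tag{4}$$

Each term on the right is nonnegative, so each vanishes at $x=z$.

Choose an orthonormal basis in which $A(z)=\operatorname{diag}(A_{11}(z),0)$, with $A_{11}(z)\succ0$ of order $\rho$. Let $\sigma$ be the order of the zero block. Then $\widetilde B=\operatorname{diag}(0,B)$ with $B\in\mathcal S^\sigma_+$. Since the rank is constant, near $z$ we have

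$$A_{22}(x)=A_{21}(x)A_{11}(x)^{-1}A_{21}(x)^T.$$

Define $M(\xi):=\nabla A_{21}(z)[\xi]\,A_{11}(z)^{-1/2}$. As $A_{21}(z)=0$,

$$\langle\widetilde B,A(z+t\xi)\rangle=t^2\operatorname{tr}\big(M(\xi)^TBM(\xi)\big)+o(t^2).$$

Now consider the $i$-th second order factor. If $a_i$ is identically zero, it contributes nothing to (4). If $a_i(z)$ is interior, then $b_i=0$. In both cases put $P_i=0$ and $\beta_i=0$.

Otherwise $a_i(z)=(\alpha,\bar a)$ with $\alpha=\|\bar a\|>0$. Orthogonality forces $b_i=\beta_i\hat a_i$, where $\hat a_i=(\alpha,-\bar a)$ and $\beta_i\ge0$. The function $\langle\hat a_i,a_i(x)\rangle$ attains its minimum value $0$ at $z$. Let $P_i\succeq0$ be half of its Hessian there.

Neither $M$ nor the $P_i$ depend on $y$. Putting $x=z+t\xi$ in (4) and comparing the terms in $t^2$ gives (3). **Q.E.D.**

This necessary condition is also sufficient. The construction is a partial form of the usual substitution of a matrix variable for $xx^T$.

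**Theorem 2.4** *If $\Phi$ has a factorization of type $(\sigma,\rho,r)$, then*

$$\operatorname{sym}(\mathcal E)\le\operatorname{sym}(\mathcal K)+\sigma+\rho+2r.$$

*If $r=0$, then also $\operatorname{sdp}(\mathcal E)\le\operatorname{sdp}(\mathcal K)+\sigma+\rho$.*

**Proof.** Let $\widehat\Phi$ and $\widehat M$ be the linear maps on symmetric $n\times n$ matrices determined by

$$\widehat\Phi(xx^T)=\Phi(x),\qquad\widehat M(xx^T)=M(x)M(x)^T.$$

We claim that $(x,u)\in\mathcal E$ if and only if some symmetric matrix $\Gamma$ satisfies

$$u-\widehat\Phi(\Gamma)\in\mathcal K,\qquad\begin{bmatrix}\widehat M(\Gamma)&M(x)\\M(x)^T&I\end{bmatrix}\succeq0,\qquad\langle P_i,\Gamma\rangle\ge x^TP_ix\quad(i=1,\dots,r). \tag{5}$$

If $(x,u)\in\mathcal E$, take $\Gamma=xx^T$. Conversely, let (5) hold and put $\Delta=\Gamma-xx^T$. Then $\widehat M(\Delta)\succeq0$ and $\langle P_i,\Delta\rangle\ge0$. Extending (3) by linearity gives, for every $y\in\mathcal K^*$,

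$$\langle y,\widehat\Phi(\Delta)\rangle=\langle B,\widehat M(\Delta)\rangle+\sum_i\beta_i\langle P_i,\Delta\rangle\ge0.$$

Thus $\widehat\Phi(\Delta)\in\mathcal K$, and $u-\Phi(x)=u-\widehat\Phi(\Gamma)+\widehat\Phi(\Delta)\in\mathcal K$.

Finally, replace the first constraint in (5) by a smallest lift of $\mathcal K$. Each of the last $r$ constraints needs at most one second order cone. **Q.E.D.**

Let $\mu(\Phi)$ be the least value of $\sigma+\rho$ over factorizations with $r=0$. The section $x=0$ of $\mathcal E$ is $\mathcal K$. So for *every* $\Phi$ the two theorems give

$$\max\{\operatorname{sdp}(\mathcal K),\mu(\Phi)\}\le\operatorname{sdp}(\mathcal E)\le\operatorname{sdp}(\mathcal K)+\mu(\Phi). \tag{6}$$

# 3 Constructing short lifts

The cost of a $\sigma\times\rho$ matrix is $\sigma+\rho$, so it pays to rearrange long matrices into nearly square ones.

**Lemma 3.1** *Let $X_t:\mathbb R^n\to\mathbb R^{s_t\times c_t}$ be finitely many linear maps, with $s_t,c_t\ge1$. Suppose that for each $y\in\mathcal K^*$ there are $B_t\succeq0$ with*

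$$\xi^TQ(y)\xi=\sum_t\operatorname{tr}\big(X_t(\xi)^TB_tX_t(\xi)\big)\qquad\text{for all }\xi.$$

*Then $\mu(\Phi)\le\sum_ts_t+2\sqrt T+1$, where $T=\sum_ts_tc_t$.*

**Proof.** Put $\rho=\lceil\sqrt T\rceil$. Cut each $X_t$ into $\lceil c_t/\rho\rceil$ blocks of $\rho$ columns, padding with zeros, and stack all the blocks vertically to form $M$. Let $B$ be block diagonal, with one copy of $B_t$ for each block of $X_t$. Then (3) holds with $r=0$, and $\sigma\le\sum_ts_t+T/\rho$. **Q.E.D.**

**Theorem 3.2** *The following bounds hold for every $\Phi$ of the form (1).*

*(i) $\mu(\Phi)\le\min\{n+1,\ k+2\sqrt{kn}+1\}$.*

*(ii) If $\mathcal K=\prod_t\mathcal K_t$ and $s_t=\operatorname{sdp}(\mathcal K_t)<\infty$, then $\mu(\Phi)\le\sum_ts_t+2\sqrt{n\sum_ts_t^2}+1$.*

*(iii) If $\mathcal K$ is symmetric, then*

$$\operatorname{sdp}(\mathcal E)\le\operatorname{sdp}(\mathcal K)+39\sqrt{n\min\{k,d,n\}},\qquad\operatorname{sym}(\mathcal E)\le\operatorname{rank}\mathcal K+2\min\{k,n\}.$$

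**Proof.** (i) The choice $M(\xi)=\xi$, $B=Q(y)$ has type $(n,1,0)$. For the other bound, apply Lemma 3.1 to the row vectors $X_j(\xi)=\xi^TQ_j^{1/2}$, with $B_j=\langle y,h_j\rangle$.

(ii) Write $h_j=(h_{jt})_t$ and $y=(y_t)_t$. Apply Lemma 2.2 to a smallest semidefinite lift of $\mathcal K_t$. It gives matrices $H_{jt}\in\mathcal S_+^{s_t}$, independent of $y$, and $B_t\succeq0$, such that $\langle y_t,h_{jt}\rangle=\langle B_t,H_{jt}\rangle$.

The matrix $G_t=\sum_jQ_j\otimes H_{jt}$ is positive semidefinite of order $ns_t$. Put $X_t(\xi)=(\xi^T\otimes I)G_t^{1/2}$. Then

$$X_t(\xi)X_t(\xi)^T=\sum_j(\xi^TQ_j\xi)H_{jt},$$

and Lemma 3.1 applies with $c_t=ns_t$.

(iii) Decompose $\mathcal K$ into irreducible factors. Lemma 1.2 gives $\sum_ts_t\le\sum_ts_t^2\le27d$. For $d\le n$, part (ii) yields

$$\mu(\Phi)\le27d+2\sqrt{27nd}+1\le39\sqrt{nd}.$$

Part (i) gives $\mu(\Phi)\le4\sqrt{kn}$ for $k\le n$, and $\mu(\Phi)\le2n$ always. This proves the first bound. For the second, use Theorem 2.4 with either the type $(n,1,0)$ or the type $(0,0,k)$ given by $P_j=Q_j$. **Q.E.D.**

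For $\mathcal K=\mathcal S^l_+$, this reduces the order $(kn+1)l$ in [20] to $l+O\big(\sqrt{n\min\{k,l^2,n\}}\big)$. We show next that only the constant can be improved.

# 4 Generic constraints

Fix $\mathcal K$ and $h_1,\dots,h_k$. Let $\kappa\ge1$ be the dimension of their span, and put $D=n(n+1)/2$. We vary $(Q_1,\dots,Q_k)$; "almost all" refers to Lebesgue measure on $(\mathcal S^n_+)^k$.

Let $1\le\tau\le\kappa$. Since $\mathcal K^*$ spans $\mathbb R^d$, there are $y_1,\dots,y_\tau\in\mathcal K^*$ for which the matrix $(\langle y_i,h_j\rangle)$ has rank $\tau$. The linear map

$$(Q_1,\dots,Q_k)\mapsto(Q(y_1),\dots,Q(y_\tau)) \tag{7}$$

on tuples of symmetric matrices is then onto a space of dimension $\tau D$.

Suppose that $\Phi$ has a factorization of type $(\sigma,\rho,r)$. By (3), its image under (7) is a fixed polynomial function of $M$, the $P_i$, and $\tau$ pairs $(B,\beta)$. The image of a polynomial map from a space of smaller dimension is a null set, and so is its preimage under (7). There are only countably many types. Hence, for almost all data, every factorization satisfies

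$$\tau D\le n\sigma\rho+\tau\,\frac{\sigma(\sigma+1)}2+r(\tau+D)\qquad(1\le\tau\le\kappa). \tag{8}$$

Thus a semidefinite block of order $N$ supplies only $O((n+\tau)N^2)$ useful coefficients. A second order cone supplies at most $\tau+D$, regardless of its dimension.

**Theorem 4.1** *Let $m=\min\{\kappa,n\}$. For almost all $(Q_1,\dots,Q_k)$, every portion $\mathcal F$ of $\mathcal E$ satisfies*

$$\operatorname{sdp}(\mathcal F)\ge\sqrt{\kappa^2+2\kappa n}-\kappa\ge(\sqrt3-1)\sqrt{mn},\qquad\operatorname{sym}(\mathcal F)\ge\frac m{14}.$$

**Proof.** Consider a lift over (2), and the factorization given by Theorem 2.3. If $N<n$, then $\sigma(\sigma+1)\le N(n+1)$ and $\sigma\rho\le N^2/4$. Multiplying (8) by $4/(n+1)$ gives

$$2\tau n\le N^2+2\tau N+\frac{4r(\tau+D)}{n+1}. \tag{9}$$

For $N\ge n$, inequality (9) is trivial.

For a semidefinite lift take $r=0$ and $\tau=\kappa$. Solving (9) gives

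$$N\ge\sqrt{\kappa^2+2\kappa n}-\kappa=\frac{2n}{1+\sqrt{1+2n/\kappa}}.$$

The last expression increases with $\kappa$. Its value at $\kappa=m\le n$ is at least $2\sqrt{mn}/(1+\sqrt3)$.

For a lift over a symmetric cone of rank $R$, apply Lemma 1.2 and take $\tau=m$. Note that $(m+D)/(n+1)\le n$. If $N<n$, then (9) yields $2mn\le3nN+4rn$. So $m\le\frac32N+2r$, which also holds when $N\ge n$. Since $N/9+2r\le R$, we conclude that $m\le\frac{27}2R$. **Q.E.D.**

Combining Theorems 3.2 and 4.1 with the section $x=0$ gives matching bounds. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Corollary 4.2** *Let $\mathcal K$ be a symmetric cone of dimension $d$, and suppose that $\kappa=\min\{k,d\}$. For almost all $(Q_1,\dots,Q_k)$,*

$$\operatorname{sdp}(\mathcal E)\asymp\operatorname{sdp}(\mathcal K)+\sqrt{n\min\{k,d,n\}}.$$

*If in addition $\min\{k,n\}\le d$, then for almost all $(Q_1,\dots,Q_k)$,*

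$$\operatorname{sym}(\mathcal E)\asymp\operatorname{rank}\mathcal K+\min\{k,n\}.$$

Let us look at three special cases.

First let $\mathcal K=\mathbb L^n$, with $n\ge3$, $k=n$ and linearly independent $h_j$. Then $\mathcal E\subseteq\mathbb R^{2n}$ has a barrier of parameter $2$, while for almost all data

$$n/14\le\operatorname{sym}(\mathcal E)\le n+3.$$

Here reformulation loses the entire advantage of the COCP barrier over the general barriers of [15], whose parameter is of the order of the dimension.

Next let $\mathcal K=\mathcal S^l_+$, and consider the COCP constraints of [20] with a *fixed* right-hand side, $n$ variables and $k$ convex quadratic functions. If $n,k\ge l(l+1)=2d$, the worst-case order of their smallest semidefinite lift is $\Theta(l\sqrt n)$. The upper bound is Theorem 3.2. For the lower bound, use $d$ of the variables and $d$ of the functions to represent $u$, and apply Theorem 4.1 to the rest.

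Finally let $\mathcal K=\mathbb R^k_+$ with $k\le n$. A generic system $x^TQ_jx\le u_j$, $j=1,\dots,k$, needs an LMI of order $\Theta(\sqrt{kn})$.

# 5 Diagonal constraints and fixed cones

For a fixed cone, the lower bound on $\operatorname{sym}$ in Theorem 4.1 never exceeds $d/14$. To go further we must use the signs in (3), which the count (8) ignores. In this section we take $k=n$ and

$$\Phi(x)=\sum_{j=1}^nx_j^2h_j,\qquad Q(y)=\operatorname{diag}(\langle y,h_1\rangle,\dots,\langle y,h_n\rangle). \tag{10}$$

The following lemma removes the semidefinite block at the price of $\sigma\rho$ of the indices $j$.

**Lemma 5.1** *Suppose that (10) has a factorization of type $(\sigma,\rho,r)$. Then there are a set $J\subseteq\{1,\dots,n\}$ with $|J|\ge n-\sigma\rho$, sets $I_1,\dots,I_n\subseteq\{1,\dots,r\}$, and a linear subspace $\mathcal V\subseteq\mathbb R^d\times\mathbb R^r$ with the following properties.*

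*(a) For each $y\in\mathcal K^*$ there is $\beta(y)\ge0$ with $(y,\beta(y))\in\mathcal V$, such that $\beta(y)$ vanishes on $I_j$ whenever $\langle y,h_j\rangle=0$.*

*(b) If $j\in J$, $(y,\beta)\in\mathcal V$, and $\beta$ vanishes on $I_j$, then $\langle y,h_j\rangle=0$.*

**Proof.** Let $W=\ker M$, and let $J$ consist of the coordinates that do not vanish identically on $W$. Then $|J|\ge\dim W\ge n-\sigma\rho$. With $e_j$ the $j$-th unit vector, define

$$I_j:=\{i\mid P_ie_j\ne0\},\qquad\mathcal V:=\Big\{(y,\beta)\ \Big|\ Q(y)\xi=\sum_i\beta_iP_i\xi\ \text{ for all }\xi\in W\Big\}.$$

For (a), take $\beta(y)$ from (3). Polarizing (3) gives

$$\eta^T\Big(Q(y)-\sum_i\beta_i(y)P_i\Big)\xi=\operatorname{tr}\big(M(\eta)^TBM(\xi)\big).$$

The right side is zero for $\xi\in W$, so $(y,\beta(y))\in\mathcal V$. If $\langle y,h_j\rangle=0$, then all the nonnegative terms of (3) vanish at $\xi=e_j$. Since $e_j^TP_ie_j>0$ for $i\in I_j$, we get $\beta_i(y)=0$ for these $i$.

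For (b), choose $\xi\in W$ with $\xi_j=1$. Then

$$\langle y,h_j\rangle=e_j^TQ(y)\xi=\sum_i\beta_i(P_ie_j)^T\xi=0.$$

**Q.E.D.**

Let $\omega_{\mathcal K}(n)$ be the largest value of $\operatorname{sym}(\mathcal E)$ over all data (1) with $x\in\mathbb R^n$ and arbitrary $k$. The last step of the next proof adapts the counting argument for generic polygons of Fiorini, Rothvoß and Tiwary [8].

**Theorem 5.2** *Suppose that $s=\operatorname{sdp}(\mathcal K)$ is finite. If $\mathcal K$ is polyhedral with $p$ facets, then $\omega_{\mathcal K}(n)\le2p$ for all $n$. Otherwise*

$$\frac{2\sqrt n-d}9\le\omega_{\mathcal K}(n)\le5s\sqrt n.$$

**Proof.** In the polyhedral case, $\mathcal E$ is given by $p$ convex quadratic inequalities, one for each facet. In general, (6) and Theorem 3.2(ii) give

$$\operatorname{sdp}(\mathcal E)\le2s+2s\sqrt n+1\le5s\sqrt n.$$

Suppose now that $\mathcal K$ is not polyhedral. It is semialgebraic because it has a lift. By Straszewicz's theorem [16, Theorem 18.6], a compact base of $\mathcal K$ has infinitely many exposed points, and these form a semialgebraic set. Hence there is a semialgebraic map $h:(0,1)\to\mathcal K$ whose values generate distinct exposed rays. Use (10) with $h_j=h(t_j)$. We shall prove the lower bound for almost all $t\in(0,1)^n$.

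Take any factorization, and apply Lemma 5.1. For $I\subseteq\{1,\dots,r\}$ define the subspace

$$Y(\mathcal V,I):=\{y\mid(y,\beta)\in\mathcal V\text{ for some }\beta\text{ vanishing on }I\}.$$

Let $j\in J$, and choose $y_j\in\mathcal K^*$ with $\mathcal K\cap y_j^\perp=\mathbb R_+h_j$. By (a), $y_j\in Y(\mathcal V,I_j)$. By (b), $h_j$ is orthogonal to this subspace. Therefore

$$\mathcal K\cap Y(\mathcal V,I_j)^\perp=\mathbb R_+h(t_j)\qquad(j\in J). \tag{11}$$

So $\mathcal V$ and $I_j$ determine $t_j$.

Fix the discrete data $r$, $J$, $(I_j)$ and $\dim\mathcal V$. The pairs $(\mathcal V,(t_j)_{j\in J})$ satisfying (11) form a semialgebraic set. It projects injectively into a Grassmannian of dimension at most $(d+r)^2/4$. If $|J|>(d+r)^2/4$, the corresponding vectors $t$ therefore form a null set.

There are countably many choices of the discrete data. Thus, for almost all $t$, every factorization satisfies

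$$n\le\sigma\rho+(d+r)^2/4.$$

For a lift of rank $R$, Lemma 1.2 and Theorem 2.3 now give

$$4n\le N^2+(d+r)^2\le(N+r+d)^2\le(9R+d)^2.$$

**Q.E.D.**

The smallest example is the $2\times2$ constraint

$$\sum_{j=1}^nx_j^2\begin{bmatrix}1&t_j\\t_j&t_j^2\end{bmatrix}\preceq U.$$

It has a barrier of parameter $2$. For almost all $t\in(0,1)^n$, its smallest symmetric cone lift has rank $\Theta(\sqrt n)$.

Some genericity is necessary here. Identify $\mathcal S^2_+$ with $\mathbb L^3$, and place the $h_j$ at the vertices of an inscribed regular $n$-gon. The cone that they generate has a lift over $\mathbb R^r_+$ with $r=O(\log n)$ [2, 8]. Lemma 2.2 gives

$$\langle y,h_j\rangle=\sum_{i=1}^r\beta_i(y)c_{ij}\qquad(y\in\mathcal K^*),$$

with nonnegative $\beta_i(y)$ and $c_{ij}$. The matrices $P_i=\operatorname{diag}(c_{i1},\dots,c_{in})$ form a factorization of type $(0,0,r)$, so $\operatorname{sym}(\mathcal E)=O(\log n)$. This order is exact. Indeed, (11) forces the sets $I_j$, $j\in J$, to be distinct, whence $n\le\sigma\rho+2^r$ for every factorization.

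With a larger ordering cone, explicit data suffice for a bound of order $\sqrt n$. We use the unique disjointness matrix of Fiorini, Massar, Pokutta, Tiwary and de Wolf [7], together with the following estimate of Kaibel and Weltge [12].

*If a product set $\mathcal A\times\mathcal B\subseteq\{0,1\}^p\times\{0,1\}^p$ contains no pair with $a^Tb=1$, then it contains at most $2^p$ pairs with $a^Tb=0$.*

This estimate concerns linear lifts. Lemma 5.1 allows it to be applied to symmetric cone lifts of our sets, without the methods that Lee, Raghavendra and Steurer [14] needed for semidefinite lifts of polytopes.

**Theorem 5.3** *Let $l\ge2$ and $n=2^{l-1}$. The set $\mathcal E$ of all $(x,U)$ satisfying*

$$\sum_{b\in\{0,1\}^{l-1}}x_b^2\begin{bmatrix}1\\b\end{bmatrix}\begin{bmatrix}1\\b\end{bmatrix}^T\preceq U$$

*has a barrier of parameter $l$, whereas*

$$\tfrac19\,2^{(l-1)/2}\le\operatorname{sym}(\mathcal E)\le\operatorname{sdp}(\mathcal E)\le5l\,2^{(l-1)/2}.$$

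**Proof.** The barrier and the upper bound have already been obtained. Consider a lift of rank $R$, and apply Lemma 1.2, Theorem 2.3 and Lemma 5.1. If $\sigma\rho>n/4$, then $9R\ge N>\sqrt n$ and we are done. So assume that $|J|\ge3n/4$.

Put $p=l-1$, and let $h_b$ be the matrix multiplying $x_b^2$. For $a\in\{0,1\}^p$ define

$$y_a=\begin{bmatrix}-1\\a\end{bmatrix}\begin{bmatrix}-1\\a\end{bmatrix}^T,\qquad\text{so that}\quad\langle y_a,h_b\rangle=(a^Tb-1)^2.$$

Consider the $r$ product sets

$$\{a\mid\beta_i(y_a)>0\}\times\{b\mid i\in I_b\},\qquad i=1,\dots,r.$$

By (a), none contains a pair with $a^Tb=1$. By (b), they cover all pairs with $b\in J$ and $a^Tb=0$.

At least half of all vectors $b$ have at most $p/2$ ones, so at least $n/4$ such vectors belong to $J$. Each of them is orthogonal to at least $2^{p/2}=\sqrt n$ vectors $a$. Each product set covers at most $n$ orthogonal pairs. Hence $r\ge\sqrt n/4$, and $R\ge2r\ge\sqrt n/2$. **Q.E.D.**

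One regime is not settled by these results. For a nonpolyhedral symmetric cone of dimension $d\le n$, Theorems 3.2, 4.1 and 5.2 place $\omega_{\mathcal K}(n)$ between absolute constant multiples of $\max\{d,\sqrt n\}$ and $\sqrt{nd}$. The two orders agree when $d$ is fixed and when $d$ is proportional to $n$. We do not know the correct order in between.

## References

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM Journal on Applied Algebra and Geometry 3, 2019.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research 26, 2001.

[3] J. Faraut and A. Korányi, *Analysis on symmetric cones*, Oxford University Press, 1994.

[4] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Mathematical Programming 175, 2019.

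[5] H. Fawzi, J. Gouveia, P.A. Parrilo, J. Saunderson and R.R. Thomas, *Lifting for simplicity: concise descriptions of convex sets*, SIAM Review 64, 2022.

[6] H. Fawzi and M. Safey El Din, *A lower bound on the positive semidefinite rank of convex bodies*, SIAM Journal on Applied Algebra and Geometry 2, 2018.

[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, Journal of the ACM 62, 2015.

[8] S. Fiorini, T. Rothvoß and H.R. Tiwary, *Extended formulations for polygons*, Discrete & Computational Geometry 48, 2012.

[9] J. Gouveia, P.A. Parrilo and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research 38, 2013.

[10] J. Gouveia, R.Z. Robinson and R.R. Thomas, *Worst-case results for positive semidefinite rank*, Mathematical Programming 153, 2015.

[11] O. Güler and L. Tunçel, *Characterization of the barrier parameter of homogeneous convex cones*, Mathematical Programming 81, 1998.

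[12] V. Kaibel and S. Weltge, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete & Computational Geometry 53, 2015.

[13] M. Kummer, *Two results on the size of spectrahedral descriptions*, SIAM Journal on Optimization 26, 2016.

[14] J.R. Lee, P. Raghavendra and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proceedings of STOC, 2015.

[15] Yu. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, 1994.

[16] R.T. Rockafellar, *Convex analysis*, Princeton University Press, 1970.

[17] C. Scheiderer, *Spectrahedral shadows*, SIAM Journal on Applied Algebra and Geometry 2, 2018.

[18] C. Scheiderer, *Second-order cone representation for convex sets in the plane*, SIAM Journal on Applied Algebra and Geometry 5, 2021.

[19] L. van den Dries, *Tame topology and o-minimal structures*, Cambridge University Press, 1998.

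[20] S. Zhang, *On conically ordered convex programs*, manuscript, The Chinese University of Hong Kong, 2003; revised 2004.
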